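# Inside the Jumps of Marton's Error Exponent: A $\frac32\log n$ Law for Regular Analog Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marton's error exponent can jump from $E_-$ to a larger value $E_+$ at a single rate $R_0$. First-order theory does not tell how many codewords an exponent between these values requires. We study this question for memoryless sources on compact alphabets, with a continuous distortion measure and a distortion level that every letter can meet strictly. Our main result has two assumptions. The jump is *regular*, which is a nondegeneracy condition on a linear program. It is also *analog*: a dominant distribution has a continuous density with respect to the source, and a continuous degree of freedom that affects the distortion smoothly. For every $E\in(E_-,E_+)$, the smallest code of length $n$ with excess-distortion probability $e^{-nE}$ then has size of order $(E-E_-)n^{3/2}e^{nR_0}$. The converse exceeds the sphere-covering bound by a factor of order $n$. For spheres and tori under squared error, we also find the sharp constant as $E\downarrow E_-$. For finite alphabets we prove less. We determine the exponent at the rate $R_0$ itself and show, under a uniqueness condition, that a bounded number of bits crosses the interior of the jump.

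## I. Introduction

Consider a binary source with $P(1)=p$ under Hamming distortion, where $0<\Delta<p<1/2$. Let $h$ and $D_2$ be the binary entropy and divergence, with natural logarithms. For $h(p)-h(\Delta)\le R\le\log2-h(\Delta)$, Marton's exponent [1] is
$$E_{\rm M}(R)=D_2(q\|p),\qquad h(q)=R+h(\Delta),\quad q\in[p,1/2].$$
At every larger rate it is infinite. Ahlswede [2] discovered that other distortion measures produce jumps between two finite values. Jitsumatsu [3] found a two-parameter formula for the inverse function and used it to draw such examples. Further algorithms appear in [4].

A jump from $E_-$ to $E_+$ at rate $R_0$ is a flat piece of the inverse function, so all exponents in $(E_-,E_+)$ have the same first-order cost. As codewords are added, however, the optimal error probability has to cross this gap. We ask where it does so and how fast.

Let $M^*(n,\varepsilon)$ be the least size of a code of length $n$ with excess-distortion probability at most $\varepsilon$. For jumps that are regular and analog (Definitions 2 and 3), Theorem 2 gives
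$$\log M^*(n,e^{-nE})=nR_0+\tfrac32\log n+\log(E-E_-)+O(1),\qquad E_-<E<E_+ .\tag{1}$$
Thus the exponent stays at $E_-$ until almost $\frac32\log n$ extra nats have been spent. It then passes through the interior of the jump within a bounded number of bits. For all but countably many distortion levels, (1) applies to Ahlswede's example once an arbitrarily weak continuous phase is attached to each letter. Theorem 3 gives the sharp constant near $E_-$ for spheres and tori under squared error.

The converse in (1) does not cover finite alphabets. For a regular jump of such a source, we only place the logarithmic term between $\frac12\log n$ and $\frac32\log n$. Theorem 4 shows that the transition still has bounded width when the critical distribution is unique.

At a fixed error probability, the third-order term for discrete memoryless sources is $\frac12\log n$, as shown by Tan [6] following Kostina and Verdú [5]. Those converses bound the mass of one distortion ball at a time. To reach (1), we must show that the balls of *every* code overlap about as much as random balls do, even at a covering density of order $n$. This is Theorem 1.

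The closest earlier results are geometric. Coverings of $\mathbb R^n$ by equal balls have density $\Omega(n)$ [7], and partial coverings must overlap [8]. Hoehner and Kur [9] proved that random partial coverings of density one are asymptotically optimal among $e^{o(\sqrt n)}$ antipodal spherical caps. A specially constructed convex body needs density $\Omega(n\log n)$ [10]. In contrast, the ternary cube can be covered by binary subcubes with bounded density [11], so the factor $n$ is not a feature of all product covering problems.

## II. The Error Exponent and Its Jumps

Let $\mathcal X$ and $\mathcal Y$ be compact metric spaces, possibly finite. Sets of distributions carry the weak topology. Let $d:\mathcal X\times\mathcal Y\to[0,\infty)$ be continuous, and let the source distribution $P$ have full support. We assume throughout that
$$\Delta>\max_x\min_y d(x,y).\tag{2}$$

Put $d_n(x^n,y^n)=\sum_i d(x_i,y_i)$. A code is a list of $M$ words in $\mathcal Y^n$. Its *error set* $\mathcal E$ consists of the $x^n$ with $d_n(x^n,y^n)>n\Delta$ for every codeword. Let $\varepsilon^*(n,M)$ be the infimum of $P^n(\mathcal E)$ over codes of size $M$.

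For $\nu\ge0$, $p\in\mathcal{P(Y)}$ and $Q\in\mathcal{P(X)}$, define
$$A_{\nu,p}(x)=\int e^{-\nu d(x,y)}p(dy),\qquad F(\nu,p,Q)=-\nu\Delta-\int\log A_{\nu,p}\,dQ,$$
and $F_\nu(Q)=\min_pF(\nu,p,Q)$. The rate distortion function is $R(\Delta|Q)=\sup_{\nu\ge0}F_\nu(Q)$ [12]. We also use the linear program
$$\psi(\nu)=-\nu\Delta-\log\max_p\min_xA_{\nu,p}(x).\tag{3}$$
In the notation of [3], $\psi(\nu)=G^{(0,\nu)}(P)-\nu\Delta$. This is the part of the two-parameter formula in which the multiplier of the divergence constraint vanishes.

**Property 1.**

a) The supremum over $\nu$ is attained, and $R(\Delta|Q)$ is continuous in $Q$.

b) Let $W_{\nu,p}(dy|x)=e^{-\nu d(x,y)}p(dy)/A_{\nu,p}(x)$, and let primes on $F$ denote derivatives in its first argument. Under $Q\times W_{\nu,p}$,
$$F'=\mathbb E\,d(X,Y)-\Delta,\qquad F''=-\mathbb E\operatorname{Var}(d(X,Y)|X).$$

c) $\psi(\nu)=\max_QF_\nu(Q)$.

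d) Suppose that $\mathcal X=\mathcal Y$, $d$ is symmetric, and $A_{\nu,p}$ equals a constant $A$. Then $p$ solves (3), and $F_\nu(p)=\psi(\nu)=-\nu\Delta-\log A$.

*Proof:* By (2) and compactness, there are $\Delta'<\Delta$ and a finite $\mathcal Y_0\subset\mathcal Y$ with $\min_{y\in\mathcal Y_0}d(x,y)\le\Delta'$ for all $x$. The uniform distribution $\bar p$ on $\mathcal Y_0$ satisfies
$$F(\nu,\bar p,Q)\le\log|\mathcal Y_0|-\nu(\Delta-\Delta').\tag{4}$$
Hence $\nu$ can be restricted to a fixed compact interval, and a) follows from the joint continuity of $F$. Part b) is differentiation, and c) is Sion's minimax theorem [13]. In d), every $p'$ satisfies $\int A_{\nu,p'}\,dp=A$. Therefore $\min_xA_{\nu,p'}\le A$, and Jensen's inequality gives the value of $F_\nu(p)$. ∎

**Definition 1.** For $R_0>0$, put
$$E_-=\inf\{D(Q\|P):R(\Delta|Q)\ge R_0\},\qquad E_+=\inf\{D(Q\|P):R(\Delta|Q)>R_0\}.$$
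We call $R_0$ a *jump* if $E_-<E_+$, allowing $E_+=\infty$. A pair $(Q,\nu)$ is *critical* if $D(Q\|P)<E_+$ and $F_\nu(Q)=R_0$. A critical pair is *dominant* if $D(Q\|P)=E_-$.

Here $E_-=E_{\rm M}(R_0)$. Every jump has a dominant pair, by Property 1a and the compactness of divergence balls. Every $Q$ with $D(Q\|P)<E_+$ either belongs to a critical pair or has $R(\Delta|Q)<R_0$.

**Definition 2.** A jump is *regular* if, for each critical pair $(Q,\nu_0)$, the following hold on a neighborhood of $\nu_0$:

- $\psi(\nu)\le R_0-\kappa(\nu-\nu_0)^2$ for some $\kappa>0$;
- the program (3) has a solution $p_\nu$ that is Lipschitz in $\nu$ in total variation.

**Definition 3.** A distribution $Q$ has an *analog component* if it is the law of $\chi(S,U)$ with the following properties. The phase $U$ is uniform on $\mathbb T=\mathbb R/2\pi\mathbb Z$ and independent of the random element $S$. The map $\chi$ is measurable, and continuous in its second argument. The functions $u\mapsto d(\chi(s,u),y)$ have three derivatives $d',d'',d'''$, bounded by a common constant $L$, and
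$$\inf_y\mathbb E[(d')^2]>0.$$
A jump is *analog* if, for some dominant pair $(Q,\nu)$, the density $dQ/dP$ has a continuous version and $Q$ has an analog component.

**Remark 1.** No symmetry is needed for an analog component. Suppose that $Q$ has a density bounded below on an open coordinate cube of $\mathcal X$. Suppose also that, on this cube, the first three $x$-derivatives of $d$ are jointly continuous and no $d(\cdot,y)$ is constant on an open set. Take $Z$ uniform on a smaller cube, a random coordinate direction $e_i$, and a small $r>0$. The vector $Z+r\cos(U)e_i$ has a bounded density. Thus $Q$ is a mixture of its law and a remainder, for which we ignore $U$. The quantity $\mathbb E[(d')^2]$ is positive and continuous in $y$, so Definition 3 holds.

## III. Main Result

Fix a jump $R_0$. We prepare the main theorem in four steps. Lemmas 1–3 are proved in Section V, and Theorem 1 in Section VI.

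### 1) The linear program at a jump

A critical distribution is a dual solution of (3).

**Lemma 1.** If $(Q,\nu)$ is critical, then $\nu>0$, $\psi(\nu)=R_0$, and
$$\hat A(y):=\int e^{-\nu d(x,y)}Q(dx)\le e^{-R_0-\nu\Delta}\quad\text{for all }y.$$

Let $Q_y(dx)=e^{-\nu d(x,y)}Q(dx)/\hat A(y)$, and let $\mathbb E_{y^n}$ denote expectation under $\prod_iQ_{y_i}$. With $z=d_n(X^n,y^n)-n\Delta$, Lemma 1 gives, for every event $\mathcal A$,
$$Q^n(\mathcal A)\le e^{-nR_0}\,\mathbb E_{y^n}[e^{\nu z}1_{\mathcal A}].\tag{5}$$

### 2) The mass of one ball

**Lemma 2.** Let $(Q,\nu)$ be critical. There is a constant $K$ such that, for all $n$ and $y^n$, the bound
$$Q^n\big(d_n(X^n,y^n)\le n\Delta+a\big)\le Kn^{-1/2}e^{-nR_0+\nu a}\tag{6}$$
holds with $a=0$. If $Q$ has an analog component, $K$ can be chosen so that (6) holds for all real $a$.

### 3) Local random codebooks

Write $B(x^n)=\{y^n:d_n(x^n,y^n)\le n\Delta\}$. The *type* of $x^n$ is its empirical distribution.

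**Lemma 3.** In each case below, $Q$ has an open neighborhood such that the stated bound holds for all large $n$ and all $x^n$ with type in that neighborhood.

a) If $R(\Delta|Q)<R_0$, then $p^n(B(x^n))\ge e^{-n(R_0-\delta)}$ for some fixed $p$ and $\delta>0$.

b) If the jump is regular and $(Q,\nu_0)$ is critical, then $\pi_n(B(x^n))\ge cn^{-1/2}e^{-nR_0}$ for some $c>0$ and some distributions $\pi_n$ on $\mathcal Y^n$.

Prefactors of order $n^{-1/2}$ for distortion balls are classical; see [6] and its references. The additional point in b) is that one distribution serves a whole neighborhood of types.

### 4) The mass left uncovered

If a point lies in $\theta$ balls of a random code on average, it is missed with probability about $e^{-\theta}$. With an analog component, no code does appreciably better as long as $\theta/n$ is small.

**Theorem 1.** Let $(Q,\nu)$ be critical, and let $Q$ have an analog component. Let $K$ be any constant for which (6) holds for all real $a$, all $y^n$ and all large $n$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every code with
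$$\theta:=KMn^{-1/2}e^{-nR_0}\le cn$$
satisfies
$$Q^n(\mathcal E)\ge\exp\{-(1+\epsilon)\theta-\epsilon\}.\tag{7}$$
If $dQ/dP$ is continuous, then also, uniformly over these codes,
$$P^n(\mathcal E)\ge\exp\{-nD(Q\|P)-(1+\epsilon)\theta-o(n)\}.\tag{8}$$

These steps yield the main theorem.

**Theorem 2.** Let $R_0$ be a jump, and fix $E'\in(E_-,E_+)$.

a) If $\lfloor e^{nR_0}\rfloor\le M_n=o(n^{1/2}e^{nR_0})$, then $-\frac1n\log\varepsilon^*(n,M_n)\to E_-$.

b) If the jump is regular, there is $C$ such that, for each $E\in(E_-,E')$ and all large $n$,
$$M^*(n,e^{-nE})\le C(E-E_-)\,n^{3/2}e^{nR_0}.$$

c) If the jump is analog, there is $c'>0$ such that, for each $E\in(E_-,E')$ and all large $n$,
$$M^*(n,e^{-nE})\ge c'(E-E_-)\,n^{3/2}e^{nR_0}.$$

*Proof:* We use Sanov's upper bound [14]: a closed set of types on which $D(\cdot\|P)\ge E$ has probability at most $e^{-nE+o(n)}$.

a) Fix $\zeta>0$. Cover the compact, possibly empty, set $\{Q:D(Q\|P)\le E_--\zeta\}$ by finitely many neighborhoods from Lemma 3a. Call their union $\mathcal G_1$. Draw $\lfloor e^{nR_0}\rfloor$ independent words from the equal mixture of the associated product distributions. A sequence with type in $\mathcal G_1$ is missed with doubly exponentially small probability. The other sequences have total probability at most $e^{-n(E_--\zeta)+o(n)}$. Hence the exponent is at least $E_-$.

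Conversely, take a dominant pair. Lemma 2 and the union bound give $Q^n(\mathcal E)\to1$. The law of large numbers for $\log(dQ/dP)$ then gives $P^n(\mathcal E)\ge e^{-nE_--o(n)}$.

b) By Lemma 3 and compactness, there are an open set $\mathcal G_2\supset\{Q:D(Q\|P)\le E'\}$ and distributions $\pi_n$ such that $\pi_n(B(x^n))\ge\beta_n$ for types in $\mathcal G_2$. Here $\beta_n$ is a fixed positive multiple of $n^{-1/2}e^{-nR_0}$.

Add $\lceil tn/\beta_n\rceil$ independent words from $\pi_n$ to the random code in a). Apart from a doubly exponentially small term, the expected error probability is at most
$$e^{-n(E_--\zeta)+o(n)}e^{-tn}+e^{-nE'+o(n)}.$$
Taking $t=E-E_-+2\zeta$ and then letting $\zeta\downarrow0$ gives
$$\limsup_n\frac{\beta_n}{n}M^*(n,e^{-nE})\le E-E_- .\tag{9}$$

c) Apply (8) to the dominant pair of Definition 3, with $\epsilon=1$. Put $t=\min\{c,(E-E_-)/3\}$. For large $n$, every code with $\theta\le tn$ has error probability greater than $e^{-nE}$. Hence $M^*(n,e^{-nE})\ge(t/K)n^{3/2}e^{nR_0}$. The ratio $t/(E-E_-)$ is bounded below on $(E_-,E')$. ∎

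**Remark 2.** In the proof of b), averaging over $\pi_n$ shows that any distribution on sequences with types in $\mathcal G_2$ gives mass at least $\beta_n$ to some ball. A union bound based on such a distribution therefore stops at order $n^{1/2}e^{nR_0}$. The remaining factor $n$ in c) comes entirely from overlap.

The next theorem includes circles, spheres and products of circles.

**Theorem 3.** Let $\mathcal X=\mathcal Y\subset\mathbb R^k$ be an orbit, other than a point, of a compact connected group of rotations. Let $Q$ be its uniform distribution, $d(x,y)=|x-y|^2$, and $0<\Delta<\int d(x,y)Q(dx)$. Let $P$ have a positive continuous density with respect to $Q$. Choose $\nu>0$ so that $d(X,y)$ has mean $\Delta$ under $Q_y$, and let $V$ be its variance.

Then $R_0=R(\Delta|Q)$ is a jump with $E_-=D(Q\|P)$ and $E_+=\infty$. With $N_n=\nu\sqrt{2\pi Vn}\,e^{nR_0}$, the following hold.

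a) For every $\epsilon>0$ there is $c>0$ such that, for each $E\in(E_-,E_-+c)$ and all large $n$,
$$\left|\frac{M^*(n,e^{-nE})}{n(E-E_-)N_n}-1\right|\le\epsilon .$$

b) If $P=Q$, $\limsup\varepsilon_n<1$ and $\log(1/\varepsilon_n)=o(n)$, then
$$M^*(n,\varepsilon_n)=(1+o(1))\,N_n\log(1/\varepsilon_n).$$

*Proof:* Property 1d applies with $p=Q$ at every slope. The resulting $\psi$ is strictly concave, vanishes at zero, and is largest at $\nu$. Thus $R_0=\psi(\nu)>0$ is the global maximum of $R(\Delta|\cdot)$, and $E_+=\infty$.

Let $(Q',\nu')$ be critical. Lemma 1 gives $\nu'=\nu$ and $\int e^{-\nu d(x,y)}(Q'-Q)(dx)\le0$ for all $y$. This continuous function of $y$ has $Q$-average zero, so it vanishes. The Gaussian kernel is strictly positive definite on signed measures, whence $Q'=Q$. Therefore $E_-=D(Q\|P)$.

Each $d(\cdot,y)$ is analytic and nonconstant on the connected manifold $\mathcal X$. Hence Remark 1 applies, and $d(X,y)$ has no atoms. Stone's local limit theorem [15] states that a sum of $n$ centered i.i.d. nonlattice variables of variance $V$ falls in $(t,t+r]$ with probability
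$$\frac{r\,e^{-t^2/(2Vn)}+o(1)}{\sqrt{2\pi Vn}},$$
uniformly in $t$ for each fixed $r$. Equality holds in (5). Summing over short intervals gives
$$Q^n(d_n\le n\Delta+a)\le(1+o(1))e^{\nu a}/N_n$$
uniformly in $a$, with asymptotic equality at $a=0$.

Theorem 1 therefore applies with any $K>1/(\nu\sqrt{2\pi V})$. Its bounds (8) and (7) give the lower bounds in a) and b). For the upper bound in a), use (9) with $\pi_n=Q^n$ and $\beta_n=(1+o(1))/N_n$. For b), $M$ words drawn from $Q^n$ have expected error probability at most $e^{-M\beta_n}$. ∎

For finite alphabets, Ahlswede's device of covering by permuted copies [16] bounds the width of the transition without locating it.

**Theorem 4.** Let $\mathcal X$ and $\mathcal Y$ be finite. Suppose that every critical pair is dominant, as happens when the critical distribution is unique. Let $E_-<E_1<E_2<E_+$, and let $k>1+\log|\mathcal X|/(E_1-E_-)$ be an integer. For all large $n$,
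$$M^*(n,e^{-nE_2})\le k\,M^*(n,e^{-nE_1}).$$

*Proof:* Choose $E_0\in(E_-,E_1)$ with $(k-1)(E_1-E_0)>\log|\mathcal X|$, and choose $E'\in(E_2,E_+)$. Take a smallest code with error probability at most $e^{-nE_1}$.

The class of a type $T$ with $D(T\|P)\le E_0$ has probability at least $(n+1)^{-|\mathcal X|}e^{-nE_0}$. The code therefore misses at most a fraction $(n+1)^{|\mathcal X|}e^{-n(E_1-E_0)}$ of this class. Take $k-1$ copies of the code with independent uniform coordinate permutations. Their union misses each sequence of such a type with probability less than $|\mathcal X|^{-n}$. Some choice of permutations thus covers all these sequences.

The compact set $\{Q:E_0\le D(Q\|P)\le E'\}$ contains no critical distribution. By Lemma 3a, $\lfloor e^{nR_0}\rfloor$ further words cover all sequences with types in it. By Theorem 2a, this number is at most $M^*(n,e^{-nE_1})$. The remaining types have probability at most $e^{-nE'+o(n)}$. ∎

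## IV. Ahlswede's Counterexample with a Phase

We now verify the hypotheses of Theorem 2 at a jump with $E_+<\infty$. As in [3], take disjoint sets with $|\mathcal X_A|=8$ and $|\mathcal X_B|=512$. The distortion $d_0$ is zero on the diagonal. Between distinct letters it is $1$ within $\mathcal X_A$, $0.34$ within $\mathcal X_B$, and $b\ge1$ across the sets.

On $\mathcal X=\mathcal Y=(\mathcal X_A\cup\mathcal X_B)\times\mathbb T$, put
$$d\big((x,u),(y,v)\big)=d_0(x,y)+w\,(1-\cos(u-v)),\qquad w\ge0.$$
The case $w=0$ is the discrete example. Let $Q^\lambda$ give mass $\lambda$ to $\mathcal X_A\times\mathbb T$ and be uniform on each of the two parts. The source is $P=Q^\xi$ with $0<\xi<1$.

For $\nu>0$, set
$$z_A=\frac{1+7e^{-\nu}}8,\quad z_B=\frac{1+511e^{-0.34\nu}}{512},\quad z_0=e^{-b\nu},\quad\lambda_\nu=\frac{z_B-z_0}{z_A+z_B-2z_0}.$$
Then $0<\lambda_\nu<1$, and $p_\nu=Q^{\lambda_\nu}$ makes $A_{\nu,p_\nu}$ constant. Property 1d gives $F_\nu(p_\nu)=\psi(\nu)$, where
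$$\psi(\nu)=-\nu\Delta+\log\frac{z_A+z_B-2z_0}{z_Az_B-z_0^2}-\log\int_{\mathbb T}e^{-\nu w(1-\cos u)}\frac{du}{2\pi}.$$

The function $\psi(\nu)+\nu\Delta$ is analytic and independent of $\Delta$. It is positive, tends to zero at $0$, and is $o(\nu)$ at infinity, so it is not affine. Consequently, for all but countably many $\Delta$, every stationary point of $\psi$ has $\psi''\ne0$. Fix such a $\Delta>0$.

*Every jump is regular, and is analog if $w>0$.* Let $(Q,\nu_0)$ be critical. The two sides of the inequality in Lemma 1 have the same $p_{\nu_0}$-average, so they agree for all $y$. Averaging over $y\in\mathcal X_A\times\mathbb T$ shows that $Q(\mathcal X_A\times\mathbb T)=\lambda_{\nu_0}$. By data processing, $D(p_{\nu_0}\|P)\le D(Q\|P)$. Some dominant pair therefore has the form $(p_{\nu_0},\nu_0)$. It satisfies Definition 3 when $w>0$, with $U$ the phase of the letter.

For any critical pair and $\nu$ near $\nu_0$, we have $D(p_\nu\|P)<E_+$. Hence $\psi(\nu)\le R(\Delta|p_\nu)\le R_0$. Thus $\nu_0$ is a local maximum of $\psi$, so $\psi''(\nu_0)<0$ and the jump is regular.

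*A jump with finite $E_+$ exists.* For $\Delta=0.254$, $w=0$ and $b\to\infty$, the formula gives:

| $\nu$ | 3 | 10 | 14 | 18 |
|---|---|---|---|---|
| $\psi(\nu)$, rounded | 1.401 | 1.053 | 1.081 | 0.946 |

In this limit $\psi'+\Delta$ is a weighted mean of $-z_A'/z_A$ and $-z_B'/z_B$. Both are below $0.322$ on $[10,18]$, so $\psi'<0.07$ there. The maximum over $[10,18]$ is therefore attained at an interior point $\nu_0$ and lies below $1.37<\psi(3)$. These conclusions persist for large $b$, small $w$, and $\Delta$ near $0.254$.

Put $R_0=\psi(\nu_0)$. By (10) below, $R(\Delta|\cdot)\le R_0$ on a neighborhood of $p_{\nu_0}$. As $\xi\to\lambda_{\nu_0}$, Pinsker's inequality keeps $E_+$ bounded away from zero, whereas $E_-\le D_2(\lambda_{\nu_0}\|\xi)\to0$. Also $E_+\le D(p_3\|P)<\infty$. Hence, for $\xi$ near $\lambda_{\nu_0}$ and small $w>0$, formula (1) holds inside a finite jump.

**Remark 3.** For $w=0$, the matrix $(e^{-\nu d_0(x,y)})$ is positive definite. Each critical slope therefore has only one critical distribution on $\mathcal X_A\cup\mathcal X_B$. The computation in [3] shows a single nonglobal maximum and, for $\xi=0.01$, a jump from $0.126$ to $0.904$ bits. Given these numerical findings, Theorem 4 applies with $k=128$. Seven extra bits per block then raise the exponent from $0.2$ to $0.9$ bits at every large block length.

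## V. Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1:* Since $F_0=0$, we have $\nu>0$. Let $D(Q'\|P)<\infty$. For small $t>0$, the mixture $(1-t)Q+tQ'$ has divergence below $E_+$. Concavity of $F_\nu$ gives
$$(1-t)R_0+tF_\nu(Q')\le F_\nu\big((1-t)Q+tQ'\big)\le R_0 .$$
Such $Q'$ are dense because $P$ has full support. By continuity and Property 1c, $\psi(\nu)=R_0$.

Let $p$ solve (3). Then $R_0=F_\nu(Q)\le F(\nu,p,Q)\le\psi(\nu)=R_0$. It follows that $A_{\nu,p}=e^{-R_0-\nu\Delta}$ holds $Q$-almost everywhere, and that $p$ minimizes $F(\nu,\cdot,Q)$. Differentiating along $(1-t)p+t\delta_y$ at $t=0$ gives $\int e^{-\nu d(x,y)}A_{\nu,p}(x)^{-1}Q(dx)\le1$, which is the claim. ∎

*Proof of Lemma 2:* Let $m(y)$ and $s^2(y)$ be the mean and variance of $d(X,y)$ under $Q_y$. Suppose first that $\sum_is^2(y_i)\ge\rho n$ for a fixed $\rho>0$. By the Berry–Esseen theorem, $z$ lies in any given unit interval with tilted probability $O(n^{-1/2})$. Summing (5) over the unit intervals below $a$ proves (6). With an analog component, $s^2$ is positive and continuous on $\mathcal Y$, so this case covers every $y^n$.

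In general, Lemma 1 and the boundedness of $d$ give a constant $C$ with
$$R_0+\nu\Delta-\nu m(y)\le\log\int e^{\nu(d(x,y)-m(y))}Q_y(dx)\le Cs^2(y).$$
Take $\rho=R_0/(2C)$. If $\sum_is^2(y_i)<\rho n$, then $\mathbb E_{y^n}z\ge nR_0/(2\nu)$. By Chebyshev's inequality, $z\le0$ has tilted probability $O(1/n)$. Now (5) gives (6) for $a=0$. ∎

*Proof of Lemma 3:* a) By Sion's theorem, some $p$ has $\sup_\nu F(\nu,p,Q)<R_0$. Mix a small amount of $\bar p$ into $p$. This preserves the strict inequality and, by (4), makes $F(\nu,p,Q)\to-\infty$ as $\nu\to\infty$.

Take $\nu$ slightly above the largest maximizer of this concave function. Then $F'<0$ and $F-\nu F'<R_0$. These two quantities are the means of $d-\Delta$ and $\log(dW_{\nu,p}/dp)$ under $Q\times W_{\nu,p}$. Both are continuous in $Q$. On a neighborhood of $Q$ they are therefore at most $-\delta$ and $R_0-3\delta$, for some $\delta>0$.

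Let $x^n$ have its type in this neighborhood, and draw $Y^n$ from $W^n_{\nu,p}(\cdot|x^n)$. By Chebyshev's inequality, with probability at least $1/2$ it lies in $B(x^n)$ and has log-likelihood ratio at most $n(R_0-2\delta)$. Hence $p^n(B(x^n))\ge\frac12e^{-n(R_0-2\delta)}$.

b) Put $f(\nu,T)=F'(\nu,p_\nu,T)$. Near $\nu_0$, this function is Lipschitz in $\nu$, uniformly in $T$. For $\nu\ne\nu_0$ in that range,
$$F(\nu,p_\nu,Q)\le\psi(\nu)<R_0\le F(\nu_0,p_\nu,Q).$$
By concavity, $f(\nu,Q)$ has the sign of $\nu_0-\nu$. In particular $f(\nu_0,Q)=0$.

The function $F(\cdot,p_{\nu_0},Q)$ vanishes at zero and is stationary at the height $R_0>0$, so it is not affine. If the conditional variance in Property 1b were zero at $\nu_0$, it would be zero at every slope. Hence it is positive.

We can therefore choose $I=[\nu_0-\eta,\nu_0+\eta]\subset(0,\infty)$ and an open neighborhood $\mathcal N$ of $Q$ such that, for $T\in\mathcal N$,
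$$f(\nu_0-\eta,T)>0>f(\nu_0+\eta,T),$$
and $-F''(\nu,p_\nu,T)$ is bounded away from zero on $I\times\mathcal N$. For each $T\in\mathcal N$, the function $f(\cdot,T)$ has a zero $\nu\in I$. At this zero,
$$R(\Delta|T)\le\max_{\nu'\ge0}F(\nu',p_\nu,T)=F(\nu,p_\nu,T)\le\psi(\nu)\le R_0.\tag{10}$$
So far we have used only $F_{\nu_0}(Q)=R_0>0$ and the two conditions of Definition 2 at $\nu_0$. This justifies the use of (10) in Section IV.

Let $x^n$ have type $T\in\mathcal N$. Some grid point $\nu_k=\nu_0+k/\sqrt n\in I$, with $k\in\mathbb Z$, satisfies $f(\nu_k,T)=O(n^{-1/2})$. Write $p=p_{\nu_k}$. Under $W^n_{\nu_k,p}(\cdot|x^n)$, the sum $z=d_n(x^n,Y^n)-n\Delta$ has mean $O(\sqrt n)$ and variance of order $n$, uniformly in $T$. For a large constant $L_0$, Berry–Esseen gives $\Pr(-L_0\le z\le0)\ge n^{-1/2}$. Consequently,
$$p^n(B(x^n))=e^{-nF(\nu_k,p,T)}\,\mathbb E[e^{\nu_kz}1_{\{z\le0\}}]\ge c_0\,n^{-1/2}e^{-nR_0+\kappa k^2}.$$
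Let $\pi_n$ be the mixture of the $p_{\nu_k}^n$ with weights proportional to $e^{-\kappa k^2}$. The claim follows because $\sum_{k\in\mathbb Z}e^{-\kappa k^2}<\infty$. ∎

## VI. Proof of Theorem 1

We start from a typical source sequence and move its phases by a short Gaussian walk. On average, the walk increases the distortion to each nearby codeword. We condition it to keep all these distortions above a rising barrier, and we bound the divergence that this conditioning costs.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $N$ be a standard normal variable with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$.

The following lemma is a one-sided relative of Šidák's inequality [17]. Replacing symmetry by centering is due to Szarek and Werner [18] and Nakamura and Tsuji [19]. We recall that centering by an exponential tilt is also used in [20]. Assertion (ii) is a case of Hargé's inequality [21]. Constrained Gaussian walks are familiar from discrepancy theory [22].

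**Lemma 4.** For every $\delta>0$ there is $t_0>0$, independent of $n$, with the following property. Given finitely many $u_m\in\mathbb R^n$ with $|u_m|\le1$, and numbers $t_m\ge t_0$, there is a distribution $\mu$ on $\mathcal K=\{g:\langle u_m,g\rangle\le t_m\text{ for all }m\}$ such that

(i) $D(\mu\|\gamma)\le(1+\delta)\sum_m\bar\Phi(t_m)$;

(ii) $\mathbb E_\mu H(\langle a,g\rangle)\le\mathbb E H(|a|N)$ for all $a\in\mathbb R^n$ and all convex $H$.

*Proof:* Discard zero vectors and normalize the others, which only raises the thresholds. For $\lambda\ge1$, put
$$Z(\lambda,k)=\int_{\lambda\mathcal K}e^{\langle k,g\rangle}\gamma(dg).$$
The function $\log Z$ is smooth and has a positive definite Hessian in $k$. It tends to infinity with $|k|$, since $0$ is interior to $\mathcal K$. Its minimizer $k_\lambda$ is thus unique and smooth in $\lambda$.

Let $\mu_\lambda$ be the distribution proportional to $1_{\lambda\mathcal K}e^{\langle k_\lambda,g\rangle}\gamma(dg)$. It has mean zero, so
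$$\Lambda(\lambda):=D(\mu_\lambda\|\gamma)=-\log Z(\lambda,k_\lambda).$$
By symmetry of the ball, $Z(\lambda,k)\ge\gamma(|g|\le\lambda t_0)$. Hence $\Lambda(\lambda)\to0$ as $\lambda\to\infty$. We take $\mu=\mu_1$.

Let $\rho$ be the density of a unit-direction marginal of $\mu_\lambda$. Marginals of log-concave functions are log-concave [23], so $\rho/\varphi$ is log-concave and $\{\rho>\varphi\}$ is an interval. The two densities have equal mass and mean. Unless they coincide, this interval is therefore bounded. Subtract from $H$ the affine function agreeing with it at the two endpoints. The difference has sign opposite to $\rho-\varphi$, which proves (ii).

Suppose now that $\rho$ is supported on $(-\infty,t]$. Let $\rho^*$ be the density proportional to $\varphi(x)e^{kx}1_{\{x\le t\}}$, with $k=k(t)$ chosen to make its mean zero. This condition reads
$$k=\frac{\varphi(t-k)}{\Phi(t-k)}=\rho^*(t).$$
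The ratio $\rho/\rho^*$ is log-concave. If $\rho(t-)>\rho^*(t)$, then $\{\rho>\rho^*\}$ is an interval ending at $t$. This would give $\rho$ the larger mean, a contradiction. Hence $\rho(t-)\le k(t)$.

The mean of $\rho^*$ increases with $k$, so $0<k(t)<1$ for large $t$. The displayed equation then gives $k(t)\le2\varphi(t-1)$. Thus $tk(t)\to0$, and the same equation gives $k(t)/\varphi(t)\to1$. Choose $t_0$ so that $k(t)\le(1+\delta)\varphi(t)$ for $t\ge t_0$.

As $\lambda$ grows, the facet with normal $u_m$ moves at speed $t_m$. Since the gradient of $Z$ in $k$ vanishes at $k_\lambda$,
$$-\Lambda'(\lambda)\le\sum_mt_m\,\rho_m(\lambda t_m-)\le(1+\delta)\sum_mt_m\varphi(\lambda t_m),$$
where $\rho_m$ is the density of $\langle u_m,g\rangle$ under $\mu_\lambda$. Integration over $\lambda\ge1$ proves (i). ∎

*Proof of Theorem 1:* Use the representation in Definition 3. Let $v(y)$ be the mean of $(d')^2$ when the law of $(S,U)$ is tilted by $e^{-\nu d}/\hat A(y)$. This tilt is bounded below, so $v(y)\ge v_0>0$. The derivative of $d'e^{-\nu d}$ integrates to zero over $\mathbb T$. Hence the tilted mean of $d''$ is
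$$\mathbb E_y[d'']=\nu\,v(y).\tag{11}$$

Fix $\delta\in(0,1/2)$, and take $t_0$ from Lemma 4. Choose a constant $b$ so large that
$$\frac{\nu b\sqrt{v_0}}2-\frac1{\sqrt{v_0}}\ge t_0,\qquad\frac1{\nu b\sqrt{v_0}}\le\delta,\qquad\frac1{1-e^{-\nu b}}\le1+\delta.\tag{12}$$
Let $y_{m,i}$ be the $i$th letter of codeword $m$. Define the deterministic quantities
$$J=\lceil\log^2n\rceil,\qquad\eta=n^{-0.1},\qquad r_j=\delta-(J-j)b,$$
$$v_m=\frac1n\sum_iv(y_{m,i}),\qquad\sigma_m^2=b^2(v_m+\eta).$$
The constant $c\le1$ is chosen in Step 4. All estimates are uniform over codes with $\theta\le cn$.

*Step 1: The starting point.* Let $\omega=(S_i,U_i)_{i\le n}$ be i.i.d. For $\tau\in\mathbb R^n$, put
$$f_m(\tau)=\sum_id\big(\chi(S_i,U_i+\tau_i),y_{m,i}\big)-n\Delta.$$
Write $z_m=f_m(0)$, $a_m=n^{-1/2}\nabla f_m(0)$ and $B_m=\nabla^2f_m(0)$. The matrix $B_m$ is diagonal, with entries bounded by $L$. By (6),
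$$\Pr(z_m\le a)\le(\theta/M)e^{\nu a}\quad\text{for all real }a.\tag{13}$$

Let $\mathcal M=\{m:z_m\le n^{0.6}\}$. Call $\omega$ *good* if:

1. $z_m\ge r_0$ for all $m$;
2. $2|\mathcal M|\le\exp(n^{0.7})$;
3. $|a_m|^2\le v_m+\eta$ and $\frac1n\operatorname{tr}B_m\ge\nu v_m-\eta$ for all $m\in\mathcal M$.

By (13), the first two conditions fail with probabilities at most $\theta e^{\nu r_0}$ and $2\theta\exp(\nu n^{0.6}-n^{0.7})$. The change of measure (5) also applies to events of $\omega$. Together with (11) and Hoeffding's inequality, it bounds the failure probability of the third condition by
$$2Me^{-nR_0}\exp(\nu n^{0.6}-c_1n^{0.8})$$
for some $c_1>0$. Since $Me^{-nR_0}\le n^{3/2}/K$, the point $\omega$ is good with probability $1-o(1)$.

*Step 2: The conditioned walk.* We construct $g_1,\dots,g_J\in\mathbb R^n$ and write $G_j=g_1+\dots+g_j$. If $\omega$ is not good, they are independent with law $\gamma$. If $\omega$ is good, define for $m\in\mathcal M$
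$$Z_{m,j}=z_m+b\langle a_m,G_j\rangle+\frac{j\nu\sigma_m^2}2,\qquad t_{m,j}=\frac{Z_{m,j-1}+\nu\sigma_m^2/2-r_j}{\sigma_m}.$$

Suppose that $Z_{m,j-1}\ge r_{j-1}$ for all $m\in\mathcal M$, as is true for $j=1$. By (12),
$$t_{m,j}\ge\nu\sigma_m/2-b/\sigma_m\ge t_0 .$$
Draw $g_j$ from the distribution of Lemma 4 with vectors $-ba_m/\sigma_m$ and thresholds $t_{m,j}$. That explicit distribution depends measurably on the past. Its support condition says exactly that $Z_{m,j}\ge r_j$. By induction,
$$Z_{m,J}\ge\delta\quad\text{for all }m\in\mathcal M.\tag{14}$$

*Step 3: The divergence cost.* Let $D_j$ be the expected divergence from $\gamma$ of the conditional law of $g_j$ given $\omega,g_1,\dots,g_{j-1}$. Let $\Psi$ equal $\bar\Phi$ on $[0,\infty)$, and extend it to the left by its tangent at zero. Then $\Psi$ is convex and decreasing, and $\Psi(t)\le\bar\Phi(t)+\max\{-t,0\}$. For $\lambda>0$, this gives
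$$\int\Psi(t)\lambda e^{\lambda t}dt\le e^{\lambda^2/2}+1/\lambda.\tag{15}$$

Fix a good $\omega$ and $m\in\mathcal M$, and put $\lambda=\nu\sigma_m$. Since $|ba_m/\sigma_m|\le1$, Lemma 4(ii) lets us replace the increments in $t_{m,j}$ by standard normal variables, starting from the last. We obtain
$$\mathbb E[\Psi(t_{m,j})\mid\omega]\le H(z_m),\qquad H(z)=\mathbb E\,\Psi\Big(\frac{z-r_j}{\sigma_m}+\frac{j\lambda}2+\sqrt{j-1}\,N\Big).$$

The function $H$ is deterministic and decreases to zero. Averaging over all $\omega$ and using (13) gives
$$\mathbb EH(z_m)\le\frac\theta M\int H(a)\nu e^{\nu a}da=\frac\theta M\,e^{\nu r_j-\lambda^2/2}\int\Psi(t)\lambda e^{\lambda t}dt.$$
In the equality, the drift contributes $e^{-j\lambda^2/2}$ and the normal variable contributes $e^{(j-1)\lambda^2/2}$. Lemma 4(i), (12) and (15) now yield $D_j\le(1+\delta)^2\theta e^{\nu r_j}$. Summing geometric series,
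$$\sum_jD_j\le(1+\delta)^3e^{\nu\delta}\theta,\qquad\sum_j\sqrt{D_j}\le C_1\sqrt\theta,\tag{16}$$
where $C_1$ does not depend on $n$ or $c$.

*Step 4: The nonlinear terms.* Put $\tau=bG_J/\sqrt n$. Define
$$\alpha_j=\max_{m\in\mathcal M}|\langle g_j,B_mg_j\rangle-\operatorname{tr}B_m|,\qquad\alpha_j'=\max_{m\in\mathcal M}|\langle g_j,B_mG_{j-1}\rangle|.$$
Set both to zero if $\omega$ is not good or $\mathcal M$ is empty. For good $\omega$ and $m\in\mathcal M$, Taylor's formula and condition 3 give $f_m(\tau)\ge Z_{m,J}-\Gamma$, where
$$\Gamma=\frac{b^2}n\sum_j\Big(\frac{\alpha_j}2+\alpha_j'\Big)+\frac L6\sum_i|\tau_i|^3+\frac{b^2J(1+\nu)\eta}2 .$$

The last term is $o(1)$. Iterating Lemma 4(ii) for each coordinate gives $\mathbb E|G_j|^2\le nJ$ and
$$\mathbb E\tau_i^2\le b^2J/n,\qquad\mathbb E\sum_i|\tau_i|^3\le2b^3J^{3/2}n^{-1/2}.$$
The same assertion shows that, given the past, each variable in $\alpha_j'$ is sub-Gaussian with variance parameter at most $L^2|G_{j-1}|^2$. Condition 2 therefore gives
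$$\mathbb E\alpha_j'\le L\sqrt{2n^{0.7}}\;\mathbb E|G_{j-1}|\le L\sqrt{2J}\,n^{0.85}.$$

For $0<s\le1/(4L)$ and a standard Gaussian vector $g$,
$$\mathbb E\exp\{\pm s(\langle g,B_mg\rangle-\operatorname{tr}B_m)\}\le e^{2s^2L^2n}.$$
Apply the inequality $\mathbb E_\mu f\le D(\mu\|\gamma)+\log\mathbb E_\gamma e^f$ conditionally on the past, and then average. With condition 2, this gives
$$s\,\mathbb E\alpha_j\le D_j+n^{0.7}+2s^2L^2n.$$
For small $c$ and large $n$, we have $D_j+n^{0.7}\le n$. We may thus take $s=\sqrt{(D_j+n^{0.7})/n}\,/(4L)$, which yields
$$\mathbb E\alpha_j\le5L\sqrt{n(D_j+n^{0.7})}.$$

Combining these estimates with the second bound in (16), we get
$$\mathbb E\Gamma\le C_2\sqrt{\theta/n}+o(1),$$
where $C_2$ does not depend on $n$ or $c$. Choose $c$ so small that $\mathbb E\Gamma\le\delta^2/2$ for large $n$. Then $\Pr(\Gamma\ge\delta)\le\delta/2$.

If $\omega$ is good and $\Gamma<\delta$, then (14) gives $f_m(\tau)>0$ for every $m\in\mathcal M$. All other codewords satisfy $f_m(\tau)\ge n^{0.6}-L\sqrt n\,|\tau|$. This common bound is positive with probability $1-o(1)$, since $\mathbb E|\tau|^2\le b^2J$. Hence the sequence
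$$X_i'=\chi(S_i,U_i+\tau_i),\qquad i=1,\dots,n,$$
belongs to $\mathcal E$ with probability at least $1-\delta/2-o(1)$.

*Step 5: Return to the product measure.* Fix a continuous function $\ell$ on $\mathcal X$ and $\zeta>0$. Let
$$\mathcal T=\Big\{x^n:\frac1n\sum_i\ell(x_i)\le\int\ell\,dQ+\zeta\Big\}.$$
For every $r>0$, the quantity $\mathbb E|\ell(X_i')-\ell(\chi(S_i,U_i))|$ is at most
$$\mathbb E\sup_{|t|\le r}|\ell(\chi(S,U+t))-\ell(\chi(S,U))|+\frac{2\|\ell\|_\infty b^2J}{nr^2}.$$
Letting $n\to\infty$ and then $r\downarrow0$ shows that it tends to zero, uniformly in $i$. By the law of large numbers, $X'^n\in\mathcal T$ with probability $1-o(1)$. Thus $X'^n\in\mathcal E\cap\mathcal T$ with probability at least $1-\delta$ for large $n$.

Compare our construction with the reference law under which the $g_j$ are i.i.d. with law $\gamma$ and independent of $\omega$. Under the reference law, the shifted phases are independent and uniform given the $S_i$, so $X'^n\sim Q^n$. By the chain rule, the divergence between the two joint laws is $\sum_jD_j$. Data processing for the event $\{X'^n\in\mathcal E\cap\mathcal T\}$ gives
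$$(1-\delta)\log\frac1{Q^n(\mathcal E\cap\mathcal T)}-h(\delta)\le\sum_jD_j\le(1+\delta)^3e^{\nu\delta}\theta .$$
For $\delta$ small enough in terms of $\epsilon$, it follows that
$$Q^n(\mathcal E\cap\mathcal T)\ge e^{-(1+\epsilon)\theta-\epsilon}.$$
This proves (7).

Finally, take $\ell=\log(dQ/dP+\zeta)$. Then
$$P^n(\mathcal E)\ge\exp\Big\{-n\Big(\int\ell\,dQ+\zeta\Big)\Big\}\,Q^n(\mathcal E\cap\mathcal T).$$
The constant $c$ does not depend on $\ell$ or $\zeta$, and $\int\ell\,dQ\to D(Q\|P)$ as $\zeta\downarrow0$. This proves (8). ∎

## References

[1] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[2] R. Ahlswede, "Extremal properties of rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[3] Y. Jitsumatsu, "Computing the optimal error exponential function for fixed-length lossy coding in discrete memoryless sources," arXiv:2304.11558; see also arXiv:2312.03784.

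[4] J. Ye, S. Wu, L. Chen, W. Zhang, H. Wu, and H. Wu, "Efficient computation of Marton's error exponent via constraint decoupling," arXiv:2507.19816.

[5] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] V. Y. F. Tan, "Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources," arXiv:2611.13573.

[7] H. S. M. Coxeter, L. Few, and C. A. Rogers, "Covering space with equal spheres," *Mathematika*, vol. 6, 1959.

[8] P. Erdős, L. Few, and C. A. Rogers, "The amount of overlapping in partial coverings of space by equal spheres," *Mathematika*, vol. 11, 1964.

[9] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607.

[10] OpenAI, "Translative covering densities of order $n\log n$," preprint, github.com/openai/math, 2026.

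[11] P. Kuang and Y. Wang, "Covering the ternary cube by binary subcubes," arXiv:2608.13252; see also D. Barnes and S. Jaffe, "Cubes in the torus," arXiv:2608.16883.

[12] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[13] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998, Theorem 6.2.10.

[15] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, 1965.

[16] R. Ahlswede, "Coloring hypergraphs: A new approach to multi-user source coding, II," *J. Combin. Inform. System Sci.*, vol. 5, 1980.

[17] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[18] S. J. Szarek and E. Werner, "A nonsymmetric correlation inequality for Gaussian measure," *J. Multivariate Anal.*, vol. 68, 1999.

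[19] S. Nakamura and H. Tsuji, "The Gaussian correlation inequality for centered convex sets and the case of equality," arXiv:2504.04337.

[20] A. Mulgund, preprint on Gaussian maxima and the weak simplex conjecture, 2026. Cited from memory; no result of it is used.

[21] G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces," *Probab. Theory Related Fields*, vol. 130, 2004.

[22] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[23] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
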